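# Hidden Spikes and the Generalization of Least Squares Regression on Trained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer network gives its feature matrix a spiked covariance. At large step sizes, the test error of regression on these features has been computed only after one gradient step and with fresh data. This paper computes it after any fixed number of maximal-update steps on both layers, with proportional sample size, dimension and width, and with arbitrary reuse of data. The answer is a finite system of Gaussian integrals. Besides the bulk and the large spikes, it involves finitely many *hidden spikes*, which leave no trace in the limiting spectrum and which we find in closed form. They can account for all of the learning. In one example the test error is nearly zero, while the same formula without the hidden spikes predicts that almost nothing is learned.

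## 1 Introduction

Consider a two-layer network with inner weights $w_1,\dots,w_m\in\mathbb R^d$ and data $X\in\mathbb R^{n\times d}$. A standard way to measure what the inner layer has learned is to run ridge regression on the feature matrix
$$F=m^{-1/2}\,[\sigma(Xw_1),\dots,\sigma(Xw_m)].$$
For untrained weights the limiting risk is known (Mei & Montanari, 2022). One gradient step adds spikes to $F$, and their number grows with the step size (Ba et al., 2022; Moniri et al., 2023).

Li & Sonthalia (2024) asked how such spikes affect the risk, given that the limiting spectrum cannot detect them. They answered this for one spike added to an independent Marchenko–Pastur bulk. They also listed four gaps between that model and a trained network: the law of the bulk, the dependence between spike and bulk, multiple spikes, and multiple steps. We address all four for the network itself, at the step size for which every neuron moves by order one.

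**Contributions.**

1. We derive the limiting risk after any fixed number of steps on both layers (Theorem 1). The batches may overlap with each other and with the regression data.
2. We find the covariance of a trained neuron over its initialization, including all finite-rank terms (Proposition 1). These terms are the hidden spikes.
3. We show that omitting them can change the predicted risk from nearly zero to nearly that of the zero predictor (Theorem 2).

**Other Related Works.** The closest results concern one maximal step with a frozen outer layer and fresh regression data. Cui et al. (2024) treat this case by the replica method. Dandi et al. (2024b) treat it rigorously when the gradient batch is much larger than $d$. Moniri & Hassani (2026) describe the weights after two smaller steps and leave the maximal scale open. Lauditi et al. (2026) study spikes coupled to a bulk in infinite-width networks and in linear networks. Li & Sonthalia (2025) refine the linear spiked model.

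Dynamical mean-field theory describes many steps at fixed width (Celentano et al., 2021; Dandi et al., 2024a). It gives averages over neurons, whereas regression on $m\asymp n$ neurons also exploits their fluctuations. Bordelon & Pehlevan (2023) study fluctuations perturbatively in the inverse width.

The simplest hidden spike is the constant direction in a random kernel matrix (El Karoui, 2010). Young et al. (2026a,b) find related mean corrections for polynomial features after one step, and show that omitting one changes the predicted test error.

**Paper structure.** Section 2 explains the difficulties, Section 3 gives the model, and Section 4 states the results. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Challenges With Trained Features

### 2.1 Gaussian Background

We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we also use $\langle u,v\rangle=u^\top v/n$, with norm $\|\cdot\|$, so the adjoint of $X$ is $X^*=X^\top/n$. Products and functions of vectors in $\mathbb R^n$ are taken entrywise.

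We use Gaussian concentration, the Poincaré inequality and Stein's lemma. We also use Price's formula: if $(z,z')$ is Gaussian with fixed marginals and a $C^1$ cross-covariance $\Gamma_\rho$, then
$$\tfrac{d}{d\rho}\mathbb E[f_1(z)f_2(z')]=\mathbb E[\nabla f_1(z)^\top\dot\Gamma_\rho\nabla f_2(z')].$$
Let $w,w'$ be independent $\mathcal N(0,I/d)$ vectors and let $w_\rho=\rho w+\sqrt{1-\rho^2}\,w'$. A smooth Lipschitz map $f$ with Jacobian $J$ then satisfies (Houdré et al., 1998)
$$\operatorname{Cov}f(w)=\frac1d\int_0^1\mathbb E\big[J(w)J(w_\rho)^\top\big]\,d\rho. \tag{2.1}$$

### 2.2 Challenges with Several Steps

**The bulk moves.** With proportional batches, a maximal step changes the weights by more than a low-rank matrix. The new bulk depends on the labels.

**The spikes depend on the bulk.** Both are functions of $X$. When data are reused, the spikes also have different laws on training and test points.

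**Small fluctuations matter.** A statistic such as $|w_j|^2$ varies across neurons by order $n^{-1/2}$. This perturbs the entries of $F$ by order $1/n$ in a rank-one pattern. The perturbation has operator norm of order one, like the bulk, so regression can use it.

## 3 Problem Setting

### 3.1 Data Model

Let $d/n\to c\in(0,\infty)$ and $n/m\to\psi\in(0,\infty)$. The rows of $X$ are i.i.d. $\mathcal N(0,I_d)$ and include the test points. Sample $i$ carries a side variable $s_i$, which records its label noise and the batches it belongs to. The $s_i$ are i.i.d. and independent of $X$.

The labels are $y_i=y(U^\top x_i,s_i)$. Here $U$ has a fixed number $d_*$ of orthonormal columns, and $y$ is any fixed square-integrable function.

### 3.2 Training

The activation $\sigma$ is smooth, and it and each of its derivatives are bounded. The initial inner weights $w_j^0$ are i.i.d. $\mathcal N(0,I/d)$. As in Dandi et al. (2024b), the initial outer weights take finitely many values. Thus $a_j^0$ equals a fixed constant on each of $k$ groups $I_q$, with $|I_q|/m\to\pi_q>0$. For $t=0,\dots,T-1$, set
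$$\hat y^t=\frac1m\sum_j a_j^t\sigma(Xw_j^t),\qquad r^t=\eta_t\,\ell(y,\hat y^t),$$
$$w_j^{t+1}=w_j^t+a_j^tX^*\big(r^t\sigma'(Xw_j^t)\big),\qquad a_j^{t+1}=a_j^t+\nu\big\langle r^t,\sigma(Xw_j^t)\big\rangle. \tag{3.1}$$

The function $\ell$ is minus the derivative of the loss, and is bounded and Lipschitz. This includes the squared loss with bounded labels, since $\hat y^t$ stays bounded. The bounded function $\eta_t(s_i)$ is the weight of sample $i$ in step $t$. The constant $\nu\ge0$ is the relative step size of the outer layer. This is gradient descent in the maximal-update scaling, the endpoint $\alpha=1/2$ of the step sizes $n^\alpha$ in Moniri et al. (2023).

### 3.3 Least Squares Estimation and Risk

Let $S(s_i)$ and $S'(s_i)$ be the indicators of the regression set and the test set. Both sets have positive probability, and $S=\eta_t=0$ on the test set. Let $F$ be the feature matrix after $T$ steps. For fixed $\lambda>0$, define
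$$\hat\zeta=\arg\min_\zeta\ |S(y-F\zeta)|^2+\lambda|\zeta|^2,\qquad \mathcal R_n=\frac{\|S'(y-F\hat\zeta)\|^2}{\|S'\|^2}.$$
The population risk is the expectation of $\mathcal R_n$ over the test samples.

## 4 Generalization Error

### 4.1 The Limit of Training

We first define a limit of the data matrix. Let $\mathcal W_0=\mathbb R^{d_*}\oplus\ell^2$, whose two parts represent $U$ and the initializations. Let $\mathsf G$ be an isonormal Gaussian process on $\mathcal W_0$, independent of $s$. Recursively set
$$\mathcal H_l=L^2(s,\mathsf G\mathcal W_l),\qquad \mathcal W_{l+1}=\mathcal W_0\oplus\mathcal H_l,$$
extending $\mathsf G$ with independent Gaussians at each stage. The closures of the unions are Hilbert spaces $\mathcal H$ and $\mathcal W=\mathcal W_0\oplus\mathcal H$. With $\mathsf H:\mathcal H\to\mathcal W$ the inclusion, put
$$\mathcal X=\mathsf G+\sqrt c\,\mathsf H^*,\qquad \mathcal K=\mathcal X\mathcal X^*.$$

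The same construction without $\ell^2$ gives the *data subspaces* $\mathcal H^0$ and $\mathcal W^0$. A bar denotes projection onto them, which represents averaging over the initialization. We write $\tilde v=v-\bar v$. The projections commute with $\mathsf G$ and $\mathsf H$, and hence with their adjoints.

Run (3.1) for one neuron per group. Replace $X$ by $\mathcal X$, take $w^0$ to be a unit vector of $\ell^2$, and set $h_q^t=\mathcal Xw_q^t$ and $\hat y^t=\sum_q\pi_qa_q^t\overline{\sigma(h_q^t)}$.

Fix a group and drop $q$. Stack the times $0,\dots,T$ into vectors $w,h,a,g,\kappa$, where
$$g_t=a^tr^t\sigma'(h^t),\quad \kappa_t=\nu r^t\sigma(h^t)\quad(t<T),\qquad g_T=\sigma(h^T),\quad\kappa_T=0.$$
Let $L$ be the matrix with $L_{tt'}=1$ for $t'<t$ and zeros elsewhere.

**Lemma 1.** *The vector $z=\mathsf G\tilde w\sim\mathcal N(0,\Gamma)$ is independent of $\mathcal H^0$, and*
$$h=\bar h+z+R(g-\bar g),\qquad \bar h=L\mathcal K\bar g,\qquad a=a^0\mathbf 1+L\,\mathbb E\kappa. \tag{4.1}$$
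*Solving the first equation forward in time, with $r,\bar h,\bar g,R$ fixed, makes $g$ and $\kappa$ smooth functions of $(z,a)$. With the lower triangular matrix $D=\nabla_zg$,*
$$N=(I-L\,\mathbb ED)^{-1},\quad R=cNL,\quad \Gamma=N\mathbf 1\mathbf 1^\top N^\top+c^{-1}R\,\mathbb E[\tilde g\tilde g^\top]R^\top .$$
*Let $\mathcal G=\operatorname{span}\{\bar g_{q,t}:q\le k,\ t<T\}$ and $\mathcal U=\mathbb R^{d_*}\oplus\mathsf H\mathcal G$. Then $y,r,\bar h,\bar g$ lie in $\mathcal H^1=L^2(s,\mathsf G\mathcal U)$.*

These are equations of the usual dynamical mean-field type. They involve only $s$, $z$ and at most $d_*+kT$ further Gaussians.

The *large spikes* are the mean features $\bar f_q=\bar g_{q,T}$. The bulk is described by $\bar D$ and by
$$\Xi=\overline{\tilde g\tilde g^\top}-\bar D\Gamma\bar D^\top\succeq0,$$
the conditional covariance of the nonlinear part $\tilde g-\bar Dz$.

### 4.2 The Hidden Spikes

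For $\beta\in(\mathcal H^0)^{T+1}$, define
$$\varphi=\beta^\top\tilde g+\tfrac12\tilde g^\top B\tilde g+\operatorname{tr}(PD^\top)+\alpha^\top\kappa .$$
The deterministic matrices $B,P$ and the deterministic vector $\alpha$ solve the linear system
$$\begin{gathered}\Lambda=\mathbb E\nabla_z^2\varphi,\qquad M=\mathbb E\big[\nabla_z\varphi\,\tilde g^\top+D^\top PD^\top\big],\\ B=c^{-1}R^\top\Lambda R,\qquad P=c^{-1}R^\top(MR^\top+\Lambda\Gamma),\qquad \alpha=L^\top\mathbb E\nabla_a\varphi .\end{gathered}\tag{4.2}$$

This system is triangular. Assign time $\max(t,t')$ to $B_{tt'}$, and time $t$ to $P_{tt'}$, $\alpha_t$ and $\beta_t$. Terms of time at most $l$ involve only the coordinates of $z$ and $a$ up to $l$. The factors $R^\top$ and $L^\top$ then produce terms of time at most $l-1$. Hence (4.2) has a unique solution, which is linear in $\beta$.

Define an operator $\hat D$ and a self-adjoint operator $\hat\Xi$ by $\hat D^*\beta=\bar\chi:=\overline{\nabla_z\varphi}$ and
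$$\begin{aligned}\langle\beta,\hat\Xi\beta\rangle={}&\mathbb E\Big[\tilde\varphi^2-\bar\chi^\top\Gamma\bar\chi+2\tilde g^\top P\nabla_z\varphi+\operatorname{tr}\big((PD^\top)^2\big)\Big]\\&+\frac1{2c}\operatorname{tr}\big((\Lambda\Gamma)^2\big)-\frac1c\operatorname{tr}\big((MR^\top)^2\big).\end{aligned}\tag{4.3}$$

The solution of (4.2) depends on $\beta$ through finitely many inner products with elements of $\mathcal H^1$. Therefore $\hat D-\bar D$ and $\hat\Xi-\Xi$ have finite rank, take values in $\mathcal H^1$, and vanish on its orthogonal complement. These differences are the *hidden spikes*. The operator $\hat D$ is lower triangular in time.

For $T=0$, the only hidden spike is $(\mathbb E\sigma''(z))^2/(2c)$ times the projection on constants, as in El Karoui (2010).

### 4.3 The Risk

Fix $p\in(0,\infty)^k$ and $\epsilon\in[0,1]$, and let $\Omega=S+\epsilon S'$. Stack the groups, so that $L,R,\bar D,\hat D$ are block diagonal. Put $O=\operatorname{diag}(p_q\mathbf 1\mathbf 1^\top/c)$ and $\Xi_p=\operatorname{diag}(p_q\Xi_q)$. Define the following matrices of size $2k(T+1)$:
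$$\Sigma=\begin{pmatrix}O&L\\L^\top&0\end{pmatrix},\quad \Sigma_0=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}+\frac\Omega\lambda ee^\top,\quad \mathcal D=\begin{pmatrix}0&\bar D^\top\\\bar D&\Xi_p\end{pmatrix}.$$
Here $e$ is the indicator of the entries $(q,T)$ in the second half. Define $\hat{\mathcal D}$ in the same way from $\hat D$ and $\hat\Xi$.

The bulk enters through a Dyson equation for a deterministic matrix $\Theta$:
$$\mathcal T=\big(I-\mathcal D(\Theta-\Sigma_0)\big)^{-1}\mathcal D,\qquad \Theta=c\Sigma+\Sigma\,\mathbb E[\mathcal T]\,\Theta. \tag{4.4}$$
For large $\lambda$, iteration from $\Theta=0$ converges to a solution. Proposition 2 shows that this solution continues analytically to all $\lambda>0$, and we use that branch.

Let $\Pi$ be the projection on $\mathcal G$. Let $\mathcal K_1=\mathcal X\Pi_{\mathcal U}\mathcal X^*$, where $\Pi_{\mathcal U}$ is the projection on $\mathcal U$. On $(\mathcal H^1)^{2k(T+1)}$, define
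$$\hat{\mathcal T}=\Big(I-\hat{\mathcal D}\big(\Theta-\Sigma_0+\Sigma\mathcal K_1-\Theta\Pi\big)\Big)^{-1}\hat{\mathcal D}. \tag{4.5}$$
Finally, with $y_b=y-\sum_qb_q\bar f_q$, set
$$\Phi(p,\epsilon)=\int_\lambda^\infty\mathbb E\big[\Omega\,e^\top\mathcal T(\lambda')e\big]\frac{d\lambda'}{\lambda'^2},$$
$$V(p,\epsilon)=\min_{b\in\mathbb R^k}\Big\{\langle y_b,\Omega y_b\rangle-\lambda^{-1}\big\langle\Omega y_b,\ e^\top\hat{\mathcal T}e\,\Omega y_b\big\rangle\Big\}.$$

**Theorem 1 (Risk after any fixed number of steps).** *In the setting of Section 3, suppose that $S\bar f_1,\dots,S\bar f_k$ are linearly independent. For each $\epsilon\in[0,1]$, the equations*
$$\pi_q/p_q=1+\psi\,\partial_{p_q}\Phi(p,\epsilon),\qquad q=1,\dots,k,\tag{4.6}$$
*have a unique positive solution $p(\epsilon)$. Both $\mathcal R_n$ and the population risk converge in probability to $\mathcal R=\mathbf{Bias}+\mathbf{Variance}$, where*
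$$\mathbf{Bias}=\frac{\partial_\epsilon V(p(0),0)}{\mathbb ES'}\ge0,\qquad \mathbf{Variance}=\frac{\nabla_pV(p(0),0)^\top p'(0)}{\mathbb ES'}\ge0 .$$

The hypothesis says that the $k$ large spikes are all present. It holds, for example, if $k=1$ and $\sigma>0$. Dandi et al. (2024b) make a non-degeneracy assumption of the same kind.

Each part of the feature matrix has its own place in the formula.

- The large spikes act as unpenalized regressors, through the minimum over $b$.
- The deformed bulk gives $\Theta$, and the finite width gives $p$.
- The dependence between spikes and bulk gives $\Sigma\mathcal K_1-\Theta\Pi$.
- The hidden spikes give $\hat{\mathcal D}-\mathcal D$.

The last two terms have finite rank. The Woodbury identity therefore reduces $V$ to finite linear algebra, with entries that are integrals over the variables of Lemma 1.

Neither term affects the limiting spectrum. The Stieltjes transform of $SFF^\top S$ at $-\lambda$ converges to $\lambda^{-1}-\lambda^{-2}\mathbb E[S\,e^\top\mathcal Te]$, evaluated at $(p(0),0)$.

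To measure the effect of the hidden spikes, let $\mathcal R^{\rm vis}$ be the formula of Theorem 1 with $\hat{\mathcal D}$ replaced by $\mathcal D$. This keeps the exact limiting spectrum, the large spikes and the dependence term.

**Theorem 2 (Hidden spikes can do all the learning).** *Take $\sigma=\tanh$, the squared loss, $T=k=d_*=1$, $a^0=1$ and $\nu=0$. Let the gradient, regression and test sets be disjoint, each with probability $1/3$. For every $\lambda,\psi,\varepsilon>0$, there are a step size and a bounded noiseless target with $\mathbb Ey^2=1$ such that, for all sufficiently small $c>0$,*
$$\mathcal R\le\varepsilon\qquad\text{and}\qquad\mathcal R^{\rm vis}\ge1-\varepsilon .$$
*The network's own output $\hat y^T$ also has limiting test error at least $1-\varepsilon$.*

**Proof Idea.** Driving the neurons with the residuals of an independent twin network makes the columns of $F$ independent given the data. The risk then depends only on their means and covariances. Identity (2.1) writes each covariance through the Jacobians of two correlated neurons, which turns a question about fluctuations into a law of large numbers. The integrand in (2.1) is an exact derivative in $\rho$, and its boundary values give (4.3). A Schur complement onto $\mathcal H^1$ then gives (4.4) and (4.5).

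## 5 Limitation and Future Work

**Model.** The inputs are Gaussian, the activation is smooth and bounded, and the initial outer weights take finitely many values. Gaussian outer weights would create an unbounded number of large spikes and are not covered.

**Limits.** Both $T$ and $\lambda>0$ are fixed, and we prove no rate of convergence. Treating $\lambda=0$ directly would require bounds on the smallest singular value of the trained features.

## 6 Conclusion

After any fixed number of maximal-update steps, the risk of regression on the features of a two-layer network is given by a finite system of Gaussian integrals. The limiting spectrum and the large spikes supply only part of this system. Two finite-rank corrections supply the rest, and one of them can decide whether the target is learned.

## A Proof of Theorem 1

Constants $C$ do not depend on $n$. We work on the event $\|X\|_{\rm op}\le C\sqrt n$, whose probability tends to one.

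### A.1 Step 1: Separate the large spikes from the bulk

Condition on $(X,s)$. Let $f_q(w;r)$ be the final feature vector of a neuron of group $q$ that starts at $w$ and follows (3.1) with prescribed bounded residuals $r$. Its outer weight stays bounded. For two such runs, induction on $t$ gives
$$|\Delta h^t|+\sqrt n\,|\Delta a^t|\le C\big(\sqrt d\,|\Delta w|+\max_{t'<t}|\Delta r^{t'}|\big). \tag{A.1}$$
A second induction shows that the residuals of the network satisfy
$$|\Delta r|\le \frac Cm\sum_j\sqrt d\,|\Delta w_j^0|. \tag{A.2}$$
In particular, $r$ is a $C/\sqrt m$-Lipschitz function of a standard Gaussian vector.

The Jacobian of $\sqrt d\,w\mapsto f_q(w;r)$ is a finite sum of products of matrices of bounded norm. Their varying factors are built from $a^t$, $r^t$, $\sigma'(h^t)$ and $\sigma''(h^t)$. Changing $r$ therefore changes this Jacobian, in operator norm, by at most
$$C\max_t\big(|\Delta r^t|_\infty+|\Delta h^t|_\infty\big). \tag{A.3}$$

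Let $r'$ be the residuals of a twin network with the same data and an independent initialization. For $j\in I_q$, define the columns
$$Z_j=\frac{\mathbb E_wf_q(w;r)}{\sqrt m},\qquad A_j=\frac{f_q(w_j^0;r')-\mathbb E_wf_q(w;r')}{\sqrt m}.$$

**Lemma 2.** *We have $F=Z+A+E$, where $\|E\|_{\rm op}\to0$ in probability and $\|A\|_{\rm op}\le C$ with probability tending to one.*

*Proof.* Given $r'$, the columns of $A$ are independent, centered and $C/\sqrt m$-subgaussian by (A.1). A net argument bounds $\|A\|_{\rm op}$.

Write $E_j=v_j/\sqrt m$. Then $|v_j|\le C|r-r'|$, which has bounded moments of all orders by concentration. Also
$$\|E\|_{\rm op}^4\le m^{-2}\sum_{j,l}(v_j^\top v_l)^2,$$
and the diagonal terms contribute $O(1/m)$ in expectation.

For $j\ne l$, let $r^\circ$ be the residuals after resampling $w_j^0$ and $w_l^0$. By (A.1) and (A.2), replacing $r$ by $r^\circ$ changes $v_j$ and $v_l$ by $O(m^{-1/2})$ in $L^4$. After this replacement they are independent and centered given $(r^\circ,r')$. The Poincaré inequality in $w_j^0$ bounds $\mathbb E(v_j^\top v_l)^2$ by the expectation of $|v_l|^2$ times the square of (A.3).

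For fixed $w$, every coordinate of $r^\circ-r'$ and of $h^t(w;r^\circ)-h^t(w;r')$ is centered by symmetry and is $C/\sqrt m$-subgaussian. So (A.3) is $O(\sqrt{\log n/n})$ in $L^4$. It follows that $\mathbb E\|E\|_{\rm op}^4=O(\log n/n)$. ∎

### A.2 Step 2: Replace the bulk by its covariance

We call $(X,s,r')$ the *environment*. Let $C_q=\operatorname{Cov}_wf_q(w;r')$, which has bounded norm by the Poincaré inequality. The next lemma follows the method of Louart et al. (2018). It applies equally to $\Omega^{1/2}A$ and $\Omega^{1/2}C_q\Omega^{1/2}$.

**Lemma 3.** *Condition on the environment. Let $Q=(\lambda+AA^\top)^{-1}$ and*
$$\delta_q=m^{-1}\mathbb E\operatorname{tr}C_qQ,\qquad p_q^{(n)}=\frac{|I_q|/m}{1+\delta_q},\qquad Q_0=\Big(\lambda+\sum_qp_q^{(n)}C_q\Big)^{-1}.$$
*Uniformly over fixed Euclidean unit vectors $u,v$, both $u^\top(Q-Q_0)v$ and $m^{-1/2}u^\top QA\mathbf 1_{I_q}$ are $O(m^{-1/2})$ in $L^1$.*

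*Proof.* Both $Q$ and $QA$ are Lipschitz in $A$ for the Frobenius norm. The two variances are therefore $O(1/m)$, and it remains to bound the means.

Let $Q_j$ omit column $j\in I_q$. The Poincaré inequality gives $A_j^\top Q_jA_j=\delta_q+O(m^{-1/2})$ in $L^2$. Moreover $QA_j=Q_jA_j/(1+A_j^\top Q_jA_j)$. Replacing the denominator by $1+\delta_q$ and using Hölder's inequality gives
$$\mathbb E[u^\top QA_j]=O(m^{-1}),\qquad \mathbb E[u^\top QA_jA_j^\top Q_0v]=\frac{\mathbb E[u^\top Q_jC_qQ_0v]}{m(1+\delta_q)}+O(m^{-3/2}).$$
Replacing $Q_j$ by $Q$ on the right costs $O(m^{-2})$. Sum over $j$ and use $Q_0-Q=Q\big(AA^\top-\sum_qp_q^{(n)}C_q\big)Q_0$. ∎

### A.3 Step 3: Pass to the limit

A *program* starts from three kinds of input: square-integrable functions of $(U^\top x_i,s_i)$, the columns of $U$, and independent Gaussian vectors $w^{(j)}\sim\mathcal N(0,I/d)$. It applies finitely many operations. Each is a linear combination, multiplication by $X$ or $X^*$, or an entrywise Lipschitz map of vectors in $\mathbb R^n$.

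Every program can also be run with $\mathcal X$, taking the $w^{(j)}$ to be the basis of $\ell^2$. The next lemma is a form of state evolution (Bolthausen, 2014; Bayati & Montanari, 2011; Yang, 2020).

**Lemma 4.** *Inner products of program vectors converge in probability to their values in $\mathcal H$ or $\mathcal W$.*

*Proof.* We induct on the length of the program. The hypothesis is that the joint empirical law of the sample vectors converges in Wasserstein-2 distance, and that the Gram matrix of the weight vectors converges. Linear combinations and Lipschitz maps preserve this.

Let $\mathcal P$ be the span of the vectors to which $X$ has been applied, starting with $U$. Let $\mathcal V$ be the corresponding span for $X^*$. A query whose limit is a combination of earlier queries can be replaced by that combination at a cost $o_P(1)$. We may thus assume that the limiting Gram matrices of the queries are invertible.

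Given the past, $X$ is a fresh Gaussian matrix between $\mathcal P^\perp$ and $\mathcal V^\perp$. Let $\theta$ be the part of a new query orthogonal to $\mathcal P$. Up to $o_P(1)$, the vector $X\theta$ is the sum of its projection on $\mathcal V$ and an independent $\mathcal N(0,|\theta|^2I)$ vector. The projection is determined by the known inner products $\theta^\top X^*v$ for $v\in\mathcal V$.

In the limit, all earlier weight vectors lie in $\mathcal W_0\oplus\mathsf H\mathcal V$, and all earlier sample vectors are functions of $(s,\mathsf G\mathcal P)$. So $\mathcal X\theta=\sqrt c\,\mathsf H^*\theta+\mathsf G\theta$ is the same decomposition.

Similarly, let $v$ be the part of a new query orthogonal to $\mathcal V$. Then $X^*v$ is its projection on $\mathcal P$, plus a vector of limiting norm $\sqrt c\,\|v\|$ that is asymptotically orthogonal to all earlier ones. These two parts match $\mathsf G^*v$ and $\sqrt c\,\mathsf Hv$. ∎

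Write $v_n\rightsquigarrow v$ if, for every $\delta>0$, some program has its limit within $\delta$ of $v$ and is within $\delta$ of $v_n$ with probability tending to one. Inner products of such sequences converge. The relation is preserved by the program operations and by multiplication by convergent scalars. By truncation, it is also preserved by entrywise multiplication by a uniformly bounded convergent vector.

Programs without Gaussian inputs are dense in $\mathcal H^0$ and $\mathcal W^0$. This follows stage by stage from the identities $\mathsf G\theta=\mathcal X\theta-\sqrt c\,\mathsf H^*\theta$ and $\sqrt c\,\mathsf Hv=\mathcal X^*v-\mathsf G^*v$.

Let $\mathcal J:\mathcal W\to\mathcal H$ be the operator obtained by running the chain rule for $w^0\mapsto g_T$ in the limit spaces, with $r$ fixed. Let $\mathcal J_\rho$ be the same operator for a neuron whose initialization has inner product $\rho$ with $w^0$.

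**Lemma 5.** *Both $\mathbb E_wf_q(w;r)$ and $\mathbb E_wf_q(w;r')$ converge to $\bar f_q$ in the sense $\rightsquigarrow$. If $v_n$ depends only on the environment and $v_n\rightsquigarrow v\in\mathcal H^0$, then*
$$C_qv_n\rightsquigarrow\mathcal C_qv:=\frac1c\int_0^1\overline{\mathcal J\mathcal J_\rho^*v}\,d\rho .$$

*Proof.* We first show that $\mathbb E_w$ corresponds to the bar. Let $u_n$ depend on the environment and on two Gaussian inputs, with $\mathbb E_w\|u_n\|^2=O_P(1)$. Suppose $u_n\rightsquigarrow u$ through programs that use only these two Gaussian inputs.

Make $K$ copies using disjoint pairs of inputs. Their average is within $O_P(K^{-1/2})$ of $\mathbb E_wu_n$. Their limits have the same inner products with all programs without Gaussian inputs, so they share the projection $\bar u$.

The tilde parts of these limits are mutually orthogonal. Indeed, orthogonal tilde parts of weight vectors give independent Gaussian families under $\mathsf G$. These give orthogonal tilde parts of sample vectors, and $\mathsf H$ carries the orthogonality to the next stage. So the average of the limits is within $K^{-1/2}\|u\|$ of $\bar u$. Letting $K\to\infty$ gives $\mathbb E_wu_n\rightsquigarrow\bar u$.

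Next, define auxiliary residuals by replacing each group average in $\hat y^t$ by $\mathbb E_w$. By (A.1) and independence, they are within $O_P(1)$ of $r$ and of $r'$ in Euclidean norm. By induction and the averaging property, they converge to the limiting residuals. This proves the first claim.

For the second claim, apply the averaging property to $J(w)J(w_\rho)^*v_n$ in (2.1). The limit is bounded and continuous in $\rho$. The squared distance from the integral to any program is a double integral of inner products, so it converges by bounded convergence. ∎

In particular, $\mathcal C_q$ is bounded and positive semidefinite. Polynomial approximation extends Lemma 5 to the resolvents and logarithms used below.

To handle traces, add to $s$ an independent random sign $\iota$ on which nothing else depends. Put $\tau(\mathcal M)=\langle\iota,\mathcal M\iota\rangle$. For matrices $M_n$ of bounded norm that are independent of the signs, $\langle\iota,M_n\iota\rangle-n^{-1}\operatorname{tr}M_n\to0$. Hence normalized traces of expressions in $C_q$ and $\Omega$ converge to $\tau$ of the limiting expressions.

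*Proof of Lemma 1.* Since $\tilde w\perp\mathcal W^0$, the vector $z$ is independent of $\mathcal H^0$. We proceed by induction on time. Stein's lemma gives $\mathsf G^*\tilde g=\mathbb E[D]\tilde w$. The update $\tilde w=\mathbf 1w^0+L\mathcal X^*\tilde g$ then becomes
$$\tilde w=N\mathbf 1w^0+c^{-1/2}R\,\mathsf H\tilde g. \tag{A.4}$$
Its Gram matrix is the stated $\Gamma$, and applying $\mathcal X$ gives $\tilde h=z+R\tilde g$. Projecting the update gives $\bar h=L\mathcal K\bar g$. The equation for $a$ is its update rule.

Let $\mathcal U_t$ be defined like $\mathcal U$, using only the times before $t$. If $\bar w_q^t\in\mathcal U_t$ for all $q$, then $\bar h^t$, $r^t$ and $\bar g_t$ are functions of $(s,\mathsf G\mathcal U_t)$. Hence $\mathsf G^*\bar g_t\in\mathcal U_t$, and so $\bar w^{t+1}\in\mathcal U_{t+1}$. ∎

The induction also shows that $\bar h,\bar g,R,\Gamma$ do not depend on the choice of the unit vector $w^0$.

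### A.4 Step 4: Compute the covariance

Fix a group and put $Y=L\mathcal K-R$. This operator is strictly lower triangular, so $I-\hat DY$ is invertible. Let $e_T$ be the last coordinate vector.

**Proposition 1.** *The limiting covariance is*
$$\mathcal C=e_T^\top(I-\hat DY)^{-1}\Big(c^{-1}\hat D\,\mathbf 1\mathcal K\mathbf 1^\top\hat D^*+\hat\Xi\Big)(I-Y^*\hat D^*)^{-1}e_T .$$

*Proof.* Fix $v\in\mathcal H^0$ and put $\beta=(I-Y^*\hat D^*)^{-1}e_Tv$. Let $\varphi$ be the function of Section 4.2 for this $\beta$.

**The adjoint equations.** Perturb $w^0$ in a direction $\theta$, and denote first variations by $\mathrm d$. Put $\mathrm dz=\mathrm dh-R\,\mathrm dg$. The chain rule gives
$$\mathrm dz=\mathbf 1\mathcal X\theta+Y\mathrm dg,\qquad \mathrm da=L\,\mathbb E\,\mathrm d\kappa .$$
By (4.1), $\mathrm dg$ and $\mathrm d\kappa$ are the differentials of $g$ and $\kappa$ as functions of $(z,a)$. Suppose that $\chi$ and $\beta^\circ$ satisfy
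$$\begin{gathered}\chi=D^\top\beta^\circ+(\nabla_z\kappa)^\top\alpha,\qquad \alpha=L^\top\mathbb E\big[(\nabla_ag)^\top\beta^\circ+(\nabla_a\kappa)^\top\alpha\big],\\ \beta^\circ=e_Tv+Y^*\chi.\end{gathered} \tag{A.5}$$
The first two equations give $\langle\beta^\circ,\mathrm dg\rangle=\langle\chi,\mathrm dz\rangle$. The third then gives $\langle v,\mathrm dg_T\rangle=\langle\chi,\mathbf 1\mathcal X\theta\rangle$. Thus $\mathcal J^*v=\mathcal X^*\mathbf 1^\top\chi$.

**Their solution.** Define $\chi$ backward in time by the first equation of (A.5), with
$$\beta^\circ=\beta+B\tilde g+\gamma,\qquad \gamma=c^{-1}R^\top\mathsf G\vartheta,\qquad \vartheta=\sqrt c\,\mathsf H\tilde\chi+\Lambda\tilde w .$$
The pair $(z,\gamma)$ is Gaussian and independent of $\mathcal H^0$. By (A.4),
$$\operatorname{Cov}(\gamma,z)=c^{-1}R^\top\big(\mathbb E[\chi\tilde g^\top]R^\top+\Lambda\Gamma\big).$$
Apply Stein's lemma to the factor $\gamma$ in $\mathbb E[\chi\tilde g^\top]$. This shows that $\operatorname{Cov}(\gamma,z)$ solves the triangular equation for $P$ in (4.2), with $B,\Lambda,\alpha$ held fixed. Hence it equals $P$.

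Stein's lemma now allows us to replace $\gamma^\top\tilde g$ by $\operatorname{tr}(PD^\top)$ inside conditional expectations of derivatives. This gives the second equation of (A.5), and it gives $\bar\chi=\overline{\nabla_z\varphi}=\hat D^*\beta$. It also gives
$$\mathsf G^*\tilde\chi=\Lambda\tilde w+c^{-1}\mathbb E[D]^\top R^\top\vartheta .$$
Since $N=I+c^{-1}R\,\mathbb ED$, we obtain $\mathcal X^*\tilde\chi=N^\top\vartheta$. Using (A.4) again,
$$Y^*\tilde\chi=c^{-1}R^\top\big(\mathsf G\vartheta+c\tilde\chi+\Lambda R\tilde g\big)-R^\top\tilde\chi=\gamma+B\tilde g .$$
Together with $\beta=e_Tv+Y^*\bar\chi$, this verifies the third equation of (A.5). Therefore
$$\mathcal J^*v=\mathcal X^*\mathbf 1^\top\hat D^*\beta+(N\mathbf 1)^\top\vartheta .$$

The first term lies in $\mathcal W^0$, and the second is orthogonal to $\mathcal W^0$. Use primes for the second neuron in Lemma 5, and let $K_\rho$ be the matrix of inner products between $\vartheta$ and $\vartheta'$. It remains to prove
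$$\int_0^1\mathcal I_\rho\,d\rho=\langle\beta,\hat\Xi\beta\rangle,\qquad\text{where } \mathcal I_\rho=c^{-1}(N\mathbf 1)^\top K_\rho N\mathbf 1. \tag{A.6}$$

**The integrand is a derivative.** Put $\Gamma_\rho=\operatorname{Cov}(z,z')$, $P_\rho=\operatorname{Cov}(\gamma,z')$ and $M_\rho=\mathbb E[\chi\tilde g'^\top]$. From (A.4) and Stein's lemma,
$$\begin{aligned}\Gamma_\rho&=\rho N\mathbf 1\mathbf 1^\top N^\top+c^{-1}R\,\mathbb E[\tilde g\tilde g'^\top]R^\top,\\ P_\rho&=c^{-1}R^\top(M_\rho R^\top+\Lambda\Gamma_\rho),\\ M_\rho&=\mathbb E\big[\nabla_z\varphi\,\tilde g'^\top+D^\top P_\rho D'^\top\big],\\ K_\rho&=c\,\mathbb E[\tilde\chi\tilde\chi'^\top]+M_\rho R^\top\Lambda+\Lambda RM_\rho^\top+\Lambda\Gamma_\rho\Lambda .\end{aligned}$$
The first three recursions are triangular. They show that $\Gamma_\rho,P_\rho,M_\rho$ are $C^1$ in $\rho$ and are unchanged when the two neurons are exchanged. These matrices vanish at $\rho=0$ and equal $\Gamma,P,M$ at $\rho=1$.

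Price's formula gives $\dot\Gamma_\rho=N\mathbf 1\mathbf 1^\top N^\top+c^{-1}R\,\mathbb E[D\dot\Gamma_\rho D'^\top]R^\top$. Put
$$W_\rho=\mathbb E\big[D^\top\operatorname{Cov}(\gamma,\gamma')D'\big],\qquad\text{where }\operatorname{Cov}(\gamma,\gamma')=c^{-2}R^\top K_\rho R.$$
Then
$$\mathcal I_\rho=\operatorname{tr}\big(\dot\Gamma_\rho(c^{-1}K_\rho-W_\rho)\big). \tag{A.7}$$

Now define
$$\Psi_\rho=\mathbb E\Big[\varphi\varphi'+\tilde g^\top P_\rho\nabla_{z'}\varphi'+\tilde g'^\top P_\rho\nabla_z\varphi+\operatorname{tr}(P_\rho D'^\top P_\rho D^\top)\Big].$$
Apply Stein's lemma to $\gamma$ and $\gamma'$ in $\mathbb E[\chi\chi'^\top]$. The contraction of $\gamma$ with $\gamma'$ gives $W_\rho$. The remaining terms are the expectation of $\nabla_z\nabla_{z'}^\top$ applied to the bracket above. The derivative of $\Psi_\rho$ in the entry $(t,t')$ of $P_\rho$ is $2(M_\rho)_{t't}$. Price's formula therefore gives
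$$\dot\Psi_\rho=\operatorname{tr}\big(\dot\Gamma_\rho(\mathbb E[\chi\chi'^\top]-W_\rho)\big)+2\operatorname{tr}(M_\rho\dot P_\rho).$$

Subtract this from (A.7), and insert the formulas for $K_\rho$ and $P_\rho$. The two terms $2c^{-1}\operatorname{tr}(M_\rho R^\top\Lambda\dot\Gamma_\rho)$ cancel, leaving
$$\mathcal I_\rho=\frac d{d\rho}\Big\{\Psi_\rho-\mathbb E[\bar\chi^\top\Gamma_\rho\bar\chi]+\frac1{2c}\operatorname{tr}\big((\Lambda\Gamma_\rho)^2\big)-\frac1c\operatorname{tr}\big((M_\rho R^\top)^2\big)\Big\}.$$
At $\rho=0$ the expression in braces equals $\mathbb E\bar\varphi^2$. Its increment over $[0,1]$ is therefore (4.3). This proves (A.6), and polarization finishes the proof. ∎

### A.5 Step 5: Reduce to finitely many integrals

Let $\mathcal C_p=\sum_qp_q\mathcal C_q$ and $\mathcal Q=(\lambda+\Omega\mathcal C_p)^{-1}\Omega$.

**Proposition 2.** *The branch $\Theta$ and the inverses in (4.4) and (4.5) exist for all $\lambda>0$. Moreover,*
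$$V=\lambda\min_b\langle y_b,\mathcal Qy_b\rangle,\qquad \Phi=\tau\log\big(I+\lambda^{-1}\Omega^{1/2}\mathcal C_p\Omega^{1/2}\big),\qquad \partial_{p_q}\Phi=\tau(\mathcal C_q\mathcal Q).$$

*Proof.* We linearize, as Adlam & Pennington (2020) do for random features. On $(\mathcal H^0)^{2k(T+1)}$, let
$$\mathbb T=\big(I-\hat{\mathcal D}(\Sigma\mathcal K-\Sigma_0)\big)^{-1}\hat{\mathcal D}.$$
At $\lambda=\infty$ the system is triangular. Solving it and applying Proposition 1 gives $e^\top\mathbb Te=\mathcal C_p\succeq0$. By the Woodbury identity, $\mathbb T$ exists for all $\lambda>0$, and
$$e^\top\mathbb Te=(I+\lambda^{-1}\mathcal C_p\Omega)^{-1}\mathcal C_p,\qquad \lambda\mathcal Q=\Omega-\lambda^{-1}\Omega\,e^\top\mathbb Te\,\Omega. \tag{A.8}$$

Write $\mathcal H^0=\mathcal H^1\oplus\mathcal H^2$. Only $\mathcal K$ couples the two summands. The diagonal block of the system on $\mathcal H^2$ has the same form, with $\mathcal D$ and a positive semidefinite compression of $\mathcal K$. Since $\Xi\succeq0$, this block is also invertible for all $\lambda>0$.

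Given $u_1$ with entries in $\mathcal H^1$, let $u_2$ solve the $\mathcal H^2$ part of $u=\hat{\mathcal D}(\Sigma\mathcal K-\Sigma_0)u$, where $u=u_1+u_2$. Let $\mathcal K_{\rm eff}u_1$ be the $\mathcal H^1$ part of $\Sigma\mathcal Ku$. This operator is analytic in $\lambda>0$. We claim that
$$\mathcal K_{\rm eff}=\Theta(I-\Pi)+\Sigma\mathcal K_1. \tag{A.9}$$

First take $\lambda$ large. On the domain of $\Sigma$, give time $t$ the level $T-t$ in the first half and $T+1+t$ in the second half. On the domain of $\mathcal D$, exchange the two halves. Then $\mathcal D$ never lowers the level, while $\Sigma$ and the $R$ part of $\Sigma_0$ raise it.

Weight each coordinate by $\delta^{\rm level}$. Choosing $\delta$ small and then $\lambda$ large makes $\Sigma$ and $\Sigma_0$ arbitrarily small, while $\mathcal D$ stays bounded. So (4.4) is a contraction near $0$. For the same reason, the equations
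$$u_2=\mathcal T\gamma,\qquad \gamma=c^{-1/2}\Theta\,\mathsf G\mathsf Hu^\circ,\qquad u^\circ=(I-\Pi)u_1+u_2$$
have a solution with entries in $\mathcal H^2$. Here we use that $u^\circ\perp\mathcal G$, so $\gamma$ is centered and independent of $\mathcal H^1$.

This independence gives $\mathsf G^*u_2=c^{-1/2}\mathbb E[\mathcal T]\Theta\mathsf Hu^\circ$, while the entries of $\mathsf G^*u_1$ lie in $\mathcal U$. By (4.4),
$$\Sigma(I-\Pi_{\mathcal U})\mathcal X^*u=c^{-1/2}\big(c\Sigma+\Sigma\,\mathbb E[\mathcal T]\Theta\big)\mathsf Hu^\circ=c^{-1/2}\Theta\mathsf Hu^\circ .$$
Since $\mathcal X\mathcal U\subset\mathcal H^1$, applying $\mathcal X$ gives
$$\Sigma\mathcal Ku=\gamma+\Theta u^\circ+\Sigma\mathcal K_1u_1.$$
The $\mathcal H^2$ equation now reads $u_2=\mathcal D(\gamma+(\Theta-\Sigma_0)u_2)$, which holds by the definition of $\mathcal T$. The $\mathcal H^1$ part gives (A.9).

The operators $\Theta(I-\Pi)$ form a finite-dimensional space. Analyticity therefore extends (A.9) to all $\lambda>0$ and defines the continuation of $\Theta$. By the Schur complement formula, (4.5) exists and is the compression of $\mathbb T$ to $\mathcal H^1$.

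All finite-rank terms in (4.5) take values among functions that are even in $\iota$, and they vanish on odd functions. Restricting to odd functions shows that $\mathcal T$ exists for all $\lambda>0$ and agrees there with $\hat{\mathcal T}$. Equation (4.4) persists by analyticity.

Since $\Omega y_b\in\mathcal H^1$, (A.8) gives the formula for $V$. It also gives
$$\lambda^{-2}\,\mathbb E[\Omega\,e^\top\mathcal Te]=\tau\Big(\lambda^{-1}-(\lambda+\Omega^{1/2}\mathcal C_p\Omega^{1/2})^{-1}\Big). \tag{A.10}$$
Integrating in $\lambda$ gives the formula for $\Phi$. Its derivative follows because $\tau$ is a limit of normalized traces. ∎

### A.6 Step 6: Put things together

**The equations for $p$.** Apply Lemma 3 to $\Omega^{1/2}A$. The vectors $p^{(n)}$ lie in a compact subset of $(0,\infty)^k$. By Lemma 5 and equicontinuity, they solve $\pi_q/p_q=1+\psi\tau(\mathcal C_q\mathcal Q)$ up to $o_P(1)$. So (4.6) has a solution.

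Suppose $p$ and $\check p$ are solutions, and that $\max_qp_q/\check p_q=t>1$ is attained at $q$. Then $\mathcal Q(p)\succeq\mathcal Q(\check p)/t$, so
$$\pi_q\ge t\check p_q+\check p_q\psi\tau(\mathcal C_q\mathcal Q(\check p))>\pi_q,$$
which is a contradiction. Hence the solution is unique, and $p^{(n)}\to p(\epsilon)$ in probability.

We have
$$\partial_{p_q}\mathcal Q=-\mathcal Q\mathcal C_q\mathcal Q,\qquad \partial_\epsilon\mathcal Q=\lambda^{-1}(I-\mathcal Q\mathcal C_p)S'(I-\mathcal C_p\mathcal Q).$$
The Jacobian of (4.6) has entries $\pi_qp_q^{-2}\delta_{qq'}-\psi\tau(\mathcal C_q\mathcal Q\mathcal C_{q'}\mathcal Q)$. Its off-diagonal entries are nonpositive. It maps $p$ to a positive vector, because $\mathcal Q\mathcal C_p\mathcal Q\preceq\mathcal Q$. It therefore has an entrywise nonnegative inverse.

It follows that $p(\epsilon)$ is differentiable and $p'(0)\le0$. Since $\nabla_pV\le0$, the variance is nonnegative. At the minimizing $b$,
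$$\partial_\epsilon V=\|S'(y_b-\mathcal C_p\mathcal Qy_b)\|^2. \tag{A.11}$$

**The weighted objective.** Let
$$V_n(\epsilon)=\min_\zeta\ \|\Omega^{1/2}(y-F\zeta)\|^2+\lambda|\zeta|^2/n .$$
We have $Z\zeta=\sum_qb_q(\zeta)\,\mathbb E_wf_q(w;r)$, where $b_q(\zeta)=m^{-1/2}\sum_{j\in I_q}\zeta_j$. Let $V_n^\circ$ be the value obtained by dropping $E$, using $r'$ in the means, and letting $b$ vary freely.

In both problems the minimizer has $|\zeta|=O_P(\sqrt n)$. The linear independence hypothesis then gives $b=O_P(1)$. Hence $V_n^\circ\le V_n+o_P(1)$.

Conversely, the second bound in Lemma 3 shows that the relaxed minimizer has $b(\zeta)=o_P(\sqrt n)$. Adding multiples of the group indicators enforces $b(\zeta)=b$ and moves $\zeta$ by $o_P(\sqrt n)$. Hence $V_n\le V_n^\circ+o_P(1)$.

Minimizing over $\zeta$ makes $V_n^\circ$ the minimum over $b$ of a quadratic form in the resolvent. Lemmas 3 and 5 and Proposition 2 now give $V_n(\epsilon)\to V(p(\epsilon),\epsilon)$ in probability.

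**The risk.** We differentiate in $\epsilon$, following the perturbation idea of Hu & Lu (2023). By linear independence and Lemma 2, with probability tending to one,
$$\|F\zeta\|^2\le C\big(\|SF\zeta\|^2+\lambda|\zeta|^2/n\big)\quad\text{for all }\zeta .$$
Put $\mathcal L_n=\|S'(y-F\hat\zeta)\|^2$. Expanding the objective around $\hat\zeta$ gives
$$(1-C\epsilon)\mathcal L_n\le\frac{V_n(\epsilon)-V_n(0)}\epsilon\le\mathcal L_n .$$
Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves $\mathcal R_n\to\mathcal R$.

For the population risk, condition on the initialization, the test indices and all other samples. The squared test predictions are i.i.d. and bounded by $C|\hat\zeta|^2=O_P(n)$. So the conditional variance of their average is at most $O_P(1)$ times its conditional mean. The average is tight, so Chebyshev's inequality makes both this mean and this variance tight. Hence $\mathcal R_n$ is conditionally uniformly integrable outside events of arbitrarily small probability, and its conditional expectation also converges to $\mathcal R$. ∎

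The statement about the spectrum in Section 4.3 follows from Lemmas 2, 3 and 5 and (A.10), because $Z$ has rank at most $k$.

## B Proof of Theorem 2

**The target.** Let $u$ be the teacher direction, $\xi=\mathsf Gu$ and $h^0=\mathsf Gw^0$. Put $\mu(t)=\mathbb E\tanh(t+h^0)$.

The functions $\mu$, $t\mu'$ and $\mu''$ are odd and bounded. They are also linearly independent. Letting $t\to\infty$ removes $\mu$ from any linear relation. A nontrivial relation between the other two would force $\mu'(t)=C\exp(bt^2)$, whereas $\mu'(t)\asymp\exp(-2|t|)$.

Let $y_0(\xi)$ be a unit vector in their span that is orthogonal to $\mu(\xi)$ and $\xi\mu'(\xi)$. Choose its sign so that $\mathbb E[y_0\xi]\ge0$. Given $\delta>0$, choose a bounded odd $y(\xi)$ with
$$\|y\|=1,\qquad \|y-y_0\|\le\delta,\qquad \mathbb E[y\xi]>0.$$
In the limit $\hat y^0=0$, so $r^0=\eta_0y$. Choose the step size so that $\mathbb E[r^0\xi]\,\mathbb E\sigma'(h^0)=1$.

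These choices do not depend on $c$. Below, $o(1)$ refers to $c\to0$ in the norms of the limit spaces.

**The features.** Since $\mathcal X=\mathsf G+O(\sqrt c)$ and $\mathbb Er^0=0$, we have $w^1=w^0+u+o(1)$. Hence $\bar f=\mu(\xi)+o(1)$, and Theorem 1 applies for small $c$. The linearization is
$$\mathcal J\theta=\sigma'(h^1)\,\mathcal X\big(\theta+\mathcal X^*(r^0\sigma''(h^0)\mathcal X\theta)\big).$$
Put
$$\omega=\frac{\mathbb E\sigma'''(h^0)}{\mathbb E\sigma'(h^0)}=\frac{\mathbb E\big[((h^0)^2-1)\sigma'(h^0)\big]}{\mathbb E\sigma'(h^0)}.$$
This number lies in $(-1,0)$, because $\sigma'(t)$ is positive and decreasing in $|t|$. We have $\mathsf G^*(r^0\sigma''(h^0)\xi)=\omega w^0$ and $\mathsf G^*(r^0\sigma''(h^0)h^0)=\omega u$. Therefore
$$\overline{\mathcal Ju}=\xi\mu'(\xi)+\omega\mu''(\xi)+o(1),\qquad \overline{\mathcal Jw^0}=\mu''(\xi)+\omega\xi\mu'(\xi)+o(1). \tag{B.1}$$

At finite $n$, apply the Cauchy–Schwarz inequality to the covariances of $v^\top f(w)$ with $u^\top w$ and with $|w|^2$. Integrating by parts and passing to the limit as in Lemma 5 gives
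$$c\langle v,\mathcal Cv\rangle\ge\max\Big\{\langle v,\overline{\mathcal Ju}\rangle^2,\ \tfrac12\langle v,\overline{\mathcal Jw^0}\rangle^2\Big\},\qquad v\in\mathcal H^0. \tag{B.2}$$

**The true risk is small.** At $\epsilon=0$ and the minimizing $b$, put $v=\lambda\mathcal Qy_b$. Then $v\perp\bar f$ and
$$V=\langle v,y\rangle=\|v\|^2+\frac p\lambda\langle v,\mathcal Cv\rangle\le1 .$$
Since $\tau(\mathcal C)\le1$, (4.6) gives $p\ge(1+\psi/\lambda)^{-1}$. Thus $c\langle v,\mathcal Cv\rangle=o(1)$.

By (B.1), (B.2) and $\omega^2\ne1$, the inner products of $v$ with $\xi\mu'(\xi)$ and $\mu''(\xi)$ are $o(1)$. So is its inner product with $\mu(\xi)$, because $v\perp\bar f$. Hence $\langle v,y_0\rangle=o(1)$ and $V\le\delta+o(1)$.

We pass from $V$ to the risk by a leave-one-out bound (Zhang, 2003). The rows of $F$ have norm at most one. So each leave-one-out residual is at most $1+1/\lambda$ times the fitted residual in absolute value. The regression samples do not affect the weights, so a leave-one-out residual has the law of a test residual. Thus
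$$\mathbb E\mathcal L_n\le(1+1/\lambda)^2\,\mathbb EV_n(0).$$
Since $V_n(0)$ is bounded, Fatou's lemma gives $\mathcal R\le3(1+1/\lambda)^2(\delta+o(1))$.

**The risk without hidden spikes is large.** Let $\mathcal C^{\rm vis}$ be the operator of Proposition 1 with $\bar D$ and $\Xi$ in place of $\hat D$ and $\hat\Xi$. It is positive semidefinite, and Step 5 applies to it unchanged. The functions $\Phi$ and $p(\epsilon)$ are the same as before, so the variance term is again nonnegative. By (A.11), for some $b$ and some $v=Sv$,
$$\mathcal R^{\rm vis}\ge3\,\|S'(y-b\bar f-\mathcal C^{\rm vis}v)\|^2 .$$

On the test set, $r^0=v=0$, and only the $(T,T)$ entries of $\bar D$ and $\Xi$ are nonzero. The formula for $\mathcal C^{\rm vis}$ then shows that $\mathcal C^{\rm vis}v=\overline{\sigma'(h^1)}\,\mathcal X\theta$ there, for some $\theta\in\mathcal W^0$. So on the test set,
$$b\bar f+\mathcal C^{\rm vis}v=b\mu(\xi)+\mu'(\xi)\mathsf G\theta+o(|b|+\|\theta\|).$$

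The variable $\mathsf G\theta$ is a multiple of $\xi$ plus an independent centered Gaussian. Hence the main term is orthogonal to $y_0$. By the linear independence of $\mu$ and $t\mu'$, its norm is at least a fixed positive multiple of $|b|+\|\theta\|$.

The cosine between this predictor and $y$ is therefore at most $\delta+o(1)$ in absolute value. This gives $\mathcal R^{\rm vis}\ge1-\delta^2-o(1)$. The network's own output is the case $b=1$, $\theta=0$. Choosing $\delta$ small and then $c$ small proves the theorem. ∎
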